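\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf Mean field limits of sub-game perfect equilibria for a class of scalar cooperative systems, and the effect of a vanishing prize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ cooperating agents with scalar diffusion dynamics and quadratic control costs, coupled through their empirical mean. The terminal cost depends on the date of evaluation and satisfies a strict single crossing condition. For smooth Lipschitz costs and any horizon, the exact sub-game perfect equilibria converge along subsequences to a pure equilibrium of the limiting problem of mean field type. The costs converge from every initial mean, and the terminal means from all but countably many at each date. We then compute the limit when a prize is paid for hitting a target and the terminal reward is linear, with a strictly convex discount function and an explicit bound on the horizon. As the prize tends to zero, this limit does not return to the linear-quadratic equilibrium: the terminal mean stays at the target for a whole interval of initial means.
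\end{abstract}

\section{Introduction}

A decision maker whose ranking of outcomes changes with the date cannot rely on dynamic programming. Since Strotz (1955), such a problem has been read as a game among successive selves, and Ekeland and Lazrak (2006) defined its sub-game perfect equilibria in continuous time by spike variations. With nondegenerate noise, feedback equilibria are described by a parabolic system; see Yong (2012) and Bj\"ork, Khapko and Murgoci (2017).

Djehiche and Huang (2014) studied time inconsistency in two mean field settings. In the first, a single decision maker controls an SDE of mean field type and can move its mean. In the second, many small players compete, and the limiting strategies are shown to be approximate equilibria of the $N$-player game. For such competitive games, convergence of the exact equilibria has since been studied by Bayraktar and Wang (2023) in discrete time and by Possama\"i and Rossato (2025) under a uniqueness assumption.

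Our question arises from putting the two settings side by side. A problem of mean field type stands for a large population of \emph{cooperating} agents. What becomes of their exact equilibria as $N\to\infty$? For time consistent costs, they converge to optimizers of the limiting problem (Lacker (2017)). For time inconsistent costs, the noise in the empirical mean disappears in the limit, and with it the regularity on which the parabolic theory rests. Liang, Yu and Zhang (2024) characterize equilibria of mean field type by an equation on the Wasserstein space, and solve it for linear-quadratic models and for a further class under a smallness condition. L\"u, Ma and Wang (2026) show that with degenerate noise a continuous equilibrium need not exist. In any dimension they construct set-valued solutions, realized by relaxed controls. They obtain a single-valued equilibrium when the noise degenerates only where the state cannot move.

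Our first main result (Theorem \ref{thm:limit}) concerns scalar agents with quadratic control costs who interact through their mean. The time inconsistency lies in the terminal cost and satisfies a strict single crossing condition. We show that every subsequential limit is described by a \emph{pure} sub-game perfect equilibrium of the mean field problem, which may be discontinuous. In particular such equilibria exist on every horizon, without convexity in the state. The difficulty is that equilibrium paths can run along a discontinuity for a positive time, so that the vanishing noise might leave a lottery behind. We prove that it leaves none in the terminal mean, unless the system starts on a discontinuity. Monotonicity is a classical route to pure equilibria in discrete time (Leininger (1986)); the argument here is variational.

Our second main result (Theorem \ref{thm:prize}) computes a discontinuous limit. The terminal reward is linear and is discounted by a decreasing, strictly convex function $\lambda$, and a prize $p$ is paid if the terminal mean hits a target. Under an explicit condition on the horizon, we find the limit of the whole sequence for small $p$. As $p\to0$, the target keeps attracting every population that would otherwise overshoot it by less than
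\[
\frac12\Big(\int_0^{T-t}\sqrt{-\lambda'(s)}\,ds\Big)^2,
\]
as well as an interval of populations that would undershoot it. Hence the linear-quadratic equilibrium is not robust. Uniformly vanishing perturbations of the $N$-agent costs can select any member of a continuum of other equilibria, each of which Pareto dominates it. Step function equilibria were found by Krusell and Smith (2003) in discrete time with an infinite horizon, and Hsiaw (2013) studied goals as commitment devices under reference dependent preferences. Here the horizon is finite, the $N$-agent equilibrium is unique, and the incentive tends to zero.

Section \ref{sec:problem} states the problem and solves it for fixed $N$. Section \ref{sec:limit} establishes the mean field limit. Section \ref{sec:prize} presents the problem with a prize, and Section \ref{sec:proof} proves Theorem \ref{thm:prize}. The order of the real line is used throughout, and we make no claim in higher dimension. The letters $C$ and $c$ denote positive constants that do not depend on $N$ and may vary between lines.

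\section{Notation and formulation of the problem}\label{sec:problem}

Fix $T>0$ and independent Brownian motions $W_1,\dots,W_N$. The states satisfy
\begin{equation}
dX_i(s)=\big(b(s,Z(s))+u_i(s)\big)ds+dW_i(s),\qquad X_i(t)=x_i,\qquad Z=\frac1N\sum_{i=1}^NX_i .
\end{equation}
We write $\bar x$ for the mean of $x\in\R^N$. At date $t$ the agents share the cost functional
\begin{equation}
J^N(t,x;u)=E\Big[\int_t^T\Big(\frac1{2N}\sum_{i=1}^Nu_i^2(s)+f(s,Z(s))\Big)ds+g(t,Z(T))+\phi_N(Z(T))\Big].
\end{equation}

\begin{condition}\label{A1}
\leavevmode
\begin{itemize}
\item[(i)] The functions $b,f,g$ are smooth on $[0,T]\times\R$, and $b,f_z,g_z$ are bounded together with all their derivatives.
\item[(ii)] $g_{tz}\le-c_0$ for some $c_0>0$.
\item[(iii)] $\phi_N(z)=-p_N\varphi(z/r_N)$, where $\varphi$ is smooth and supported in $[-1,1]$, $0\le\varphi\le\varphi(0)=1$, $0\le p_N\to p$, $r_N\to0$ and $\sqrt N r_N\to\infty$.
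\end{itemize}
\end{condition}

Condition (ii) is the single crossing condition: earlier selves prefer lower terminal means. The case $g_{tz}\ge c_0$ follows by reflection. The term $\phi_N$ is a prize for ending near $0$, and $p_N=0$ is allowed. We put $\phi=-p\mathbf 1_{\{0\}}$.

A feedback $u:[0,T]\times\R^N\to\R^N$ is admissible if it is smooth and bounded with all its derivatives. As in Ekeland and Lazrak (2006), later selves apply their feedback to the state that a deviation produces.

\begin{definition}\label{def:N}
An admissible feedback $\hat u$ is a sub-game perfect equilibrium if
\begin{equation}\label{spikeN}
\limsup_{\e\downarrow0}\frac{J^N(t,x;\hat u)-J^N(t,x;u^\e)}{\e}\le0
\end{equation}
for all $t<T$ and $x,v\in\R^N$, where $u^\e$ equals $v$ on $[t,t+\e]$ and $\hat u$ afterwards.
\end{definition}

The limiting problem is of mean field type. Given a square integrable initial state $X(t)$ with mean $z$, it reads
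\begin{align*}
dX(s)&=\big(b(s,E[X(s)])+u(s)\big)ds+dW(s),\\
J(t,z;u)&=\int_t^T\Big(\frac12E[u^2(s)]+f(s,E[X(s)])\Big)ds+g(t,E[X(T)])+\phi(E[X(T)]).
\end{align*}
Since feedbacks may be discontinuous, we describe a strategy by the paths of the mean that it generates. A \emph{plan} is a family of paths $\gamma^{t,z}\in H^1[t,T]$ such that $\gamma^{t,z}(t)=z$ and $\gamma^{s,\gamma^{t,z}(s)}=\gamma^{t,z}$ on $[s,T]$. From $(t,z)$ it prescribes the deterministic control $\hat u=\dot\gamma^{t,z}-b(\cdot,\gamma^{t,z})$. A plan is thus a pure Markov strategy.

\begin{definition}\label{def:MF}
A plan is a sub-game perfect equilibrium of the mean field problem if, for a.e.\ $t$, all $z$ and all bounded adapted controls $u$,
\[
\limsup_{\e\downarrow0}\frac{J(t,z;\hat u)-J(t,z;u^\e)}{\e}\le0 .
\]
Here $u^\e$ equals $u$ on $[t,t+\e]$ and then follows the plan from $(t+\e,E[X(t+\e)])$.
\end{definition}

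For fixed $N$ we write the equilibrium condition as a Bellman equation with an endogenous running cost, as in L\"u, Ma and Wang (2026), and apply the logarithmic transformation of Fleming (1978).

\begin{proposition}\label{prop:N}
Under Assumption \ref{A1} there is a unique equilibrium for each $N$. It has the form $\hat u_i=-\partial_zV_N(t,\bar x)$, where $V_N(t,\bar x)=J^N(t,x;\hat u)$. Let $Q_{t,z}$ be the equilibrium law of $Z$, and set
\[
U_N(t,z)=E_{t,z}[Z(T)],\qquad K_N(t,z)=-E_{t,z}[g_t(t,Z(T))].
\]
Then $V_N(T,\cdot)=g(T,\cdot)+\phi_N$ and
\begin{equation}\label{HJB}
\partial_tV_N+b\,\partial_zV_N-\tfrac12(\partial_zV_N)^2+\tfrac1{2N}\partial_{zz}V_N+f+K_N=0 .
\end{equation}
Moreover, for $t<s\le T$ and $r>0$,
\begin{equation}\label{tail}
Q_{t,z}\Big(\sup_{[t,s]}|Z-z|>r\sqrt{s-t}\Big)\le e^{N(C-cr^2)} .
\end{equation}
In particular $|U_N(t,z)-z|\le C$.
\end{proposition}

\begin{proof}
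For an admissible $u$, let $V=J^N(\cdot,\cdot;u)$ and $K(t,x)=-E_{t,x}[g_t(t,Z(T))]$. Then
\begin{equation}\label{lin}
\partial_tV+\sum_i\Big((b+u_i)\partial_iV+\tfrac12\partial_{ii}V+\tfrac1{2N}u_i^2\Big)+f+K=0 .
\end{equation}
By It\^o's formula, the quotient in \eqref{spikeN} tends to $\sum_i[(u_i-v_i)\partial_iV+(u_i^2-v_i^2)/2N]$. So $u$ is an equilibrium if and only if $u=-N\nabla V$. In that case \eqref{lin} and Girsanov's theorem show that the controlled law is the probability measure $Q[K]$ with density proportional to
\begin{equation}\label{gibbs}
\exp\Big(-N\Big[\int_t^T\big(f(s,Z(s))+K(s,X(s))\big)ds+g(T,Z(T))+\phi_N(Z(T))\Big]\Big)
\end{equation}
with respect to the uncontrolled law $P$. Thus $K$ is a fixed point of $\mathcal TK(t,x)=-E^{Q[K]}_{t,x}[g_t(t,Z(T))]$, and $K+g_t$ is bounded.

Let $K$ be continuous with $|K(t,x)+g_t(t,\bar x)|\le M$. The square bracket in \eqref{gibbs} differs from a constant by at most $C(1+M+\sup|Z-\bar x|)$. The inequalities of Jensen and Cauchy--Schwarz give $Q[K](\cdot)\le e^{CN(1+M)}P(\cdot)^{1/2}$. Under $P$, the process $Z$ has bounded drift and variance rate $1/N$. Hence \eqref{tail} holds for $Q[K]$ with $C(1+M)$ in place of $C$. It follows that $|\mathcal TK+g_t|\le C\sqrt{1+M}$, which is at most $M$ for all large $M$, independently of $N$.

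The derivative of $\mathcal T$ along a segment from $K$ to $K'$ is $N$ times a covariance. This gives
\[
\sup_x|\mathcal TK-\mathcal TK'|(t,x)\le C_MN\int_t^T\sup_x|K-K'|(s,x)\,ds .
\]
So $\mathcal T$ has exactly one fixed point with $K+g_t$ bounded. It is a function of $(t,\bar x)$, because $\mathcal T$ preserves such functions. This proves uniqueness and \eqref{tail}.

For this fixed point, let $\Psi$ be the $P$-expectation of \eqref{gibbs}, and let $\Psi^r$ be the same expectation with the extra factor $-g_t(r,Z(T))$. Both solve a linear parabolic equation with potential $N(f+K)$, and $K(t,\cdot)=\Psi^t(t,\cdot)/\Psi(t,\cdot)$. Repeated use of the local parabolic estimates shows that these functions are smooth. Near a point $z_0$ we may subtract $f(\cdot,z_0)$ and $g(\cdot,z_0)$ from $f$ and $g$, so the estimates are uniform in $z_0$. Therefore $V_N=-N^{-1}\log\Psi$ solves \eqref{HJB}, and $\hat u_i=-\partial_zV_N$ is admissible with law $Q[K]$. Finally, $V_N$ and $J^N(\cdot,\cdot;\hat u)$ both solve \eqref{lin} with the same terminal value, so they coincide.
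\end{proof}

\section{A variational problem and the mean field limit}\label{sec:limit}

We now state our first main result.

\begin{theorem}\label{thm:limit}
Let Assumption \ref{A1} hold. Every sequence of population sizes tending to infinity has a subsequence for which there is a plan $\gamma$ with the following properties, where $U(t,z)=\gamma^{t,z}(T)$.
\begin{itemize}
\item[(a)] The plan is a sub-game perfect equilibrium of the mean field problem, and $U(t,\cdot)$ is nondecreasing.
\item[(b)] The costs $V_N$ converge to the cost of the plan, locally uniformly on $[0,T)\times\R$.
\item[(c)] If $t<T$ and the initial means converge to a continuity point $z$ of $U(t,\cdot)$, then $Z(T)\to U(t,z)$ in probability.
\item[(d)] Suppose also that $b$ does not depend on $z$ and that $f$ is convex in $z$. Then, in the situation of (c), $Z\to\gamma^{t,z}$ uniformly in probability, and the increments of each $X_i-W_i$ converge to those of $\gamma^{t,z}$.
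\end{itemize}
\end{theorem}

Part (d) is propagation of chaos. We do not claim that the whole sequence converges in this generality. In the proof we first construct $U$ as a limit of $U_N$, and then construct the plan.

\subsection{The limiting variational problem}

By the comparison theorem for scalar SDEs and Assumption \ref{A1}(ii), the functions $U_N$ and $F_N=K_N-c_0U_N$ are nondecreasing in $z$.

\begin{lemma}\label{lem:helly}
Along a subsequence there is a lower semicontinuous function $U$, nondecreasing and left-continuous in $z$, such that $(t,z)\mapsto U(t,z+)$ is upper semicontinuous, $U(T,z)=z$, and
\[
U(t,z)\le\liminf U_N(t_N,z_N)\le\limsup U_N(t_N,z_N)\le U(t,z+)\quad\text{whenever }(t_N,z_N)\to(t,z).
\]
The functions $F_N$ have a limit $F$ in the same sense.
\end{lemma}

\begin{proof}
Let $\Phi_N$ be $U_N$ or $F_N$. For $t<s$ we have $\Phi_N(t,z)=E_{t,z}[\Phi_N(s,Z(s))]+O(s-t)$, locally uniformly in $z$. By monotonicity and \eqref{tail},
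\[
\Phi_N(t,z)\le\Phi_N\big(s,z+C|s-t|^{1/2}\big)+C|s-t|+o(1)
\]
for $s$ and $t$ in either order. Choose a subsequence along which $\Phi_N$ converges at all rational points. Given $z<z'$, apply the inequality twice, through a rational point $(s,z'')$ with $z<z''<z'$ and $s$ close to $t$. This shows that the upper relaxed limit at $(t,z)$ is at most the lower relaxed limit at $(t,z')$. The lower relaxed limit therefore has the stated properties.
\end{proof}

We keep this subsequence. Put $K=F+c_0U$ and $L(s,z,v)=\frac12(v-b(s,z))^2+f(s,z)$, and define
\begin{equation}\label{action}
V(t,z)=\inf_{\xi(t)=z}\Big\{\int_t^T\big(L(s,\xi,\dot\xi)+K(s,\xi)\big)ds+g(T,\xi(T))+\phi(\xi(T))\Big\}.
\end{equation}
A \emph{minimizer} is an $H^1$ path that attains this infimum.

\begin{lemma}\label{lem:gamma}
$V_N\to V$ locally uniformly on $[0,T)\times\R$. If $t<T$ and $z_N\to z$, the laws $Q_{t,z_N}$ are tight and their limits are carried by minimizers. If $a<U(t,z)$, some minimizer $\beta$ from $(t,z)$ satisfies $U(s,\beta(s))\ge a$ for a.e.\ $s$.
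\end{lemma}

\begin{proof}
By \eqref{HJB}, $V_N$ is the value of a standard control problem with running cost $\frac12u^2+f+K_N$, and the equilibrium control is optimal for it. Let $(t_N,z_N)\to(t,z)$ with $t<T$, and let $\xi$ be a path from $(t,z)$. Rescale time and add an affine function, so that $\xi$ starts at $(t_N,z_N)$ and keeps its terminal point. Under the control $\dot\xi-b(s,Z)$, the state is $\xi$ plus a noise of size $N^{-1/2}=o(r_N)$. Hence $\limsup V_N(t_N,z_N)$ is at most the cost of $\xi$ in \eqref{action}, computed with $K(s,\xi+)$. Apply this to $\xi-\delta(s-t)(T-s)$ and let $\delta\downarrow0$. We obtain $\limsup V_N(t_N,z_N)\le V(t,z)$.

In equilibrium $E\int\hat u_i^2ds$ is therefore bounded, which gives tightness. Along a further subsequence, on a Skorokhod space, $Z$ converges uniformly to a random path $\beta$ and the noise tends to zero. The control cost, the terminal cost and the integrals of $f$, $F_N$ and $U_N$ each satisfy Fatou's inequality, with uniform integrability supplied by \eqref{tail}. So the expected cost of $\beta$ in \eqref{action} is at most $\liminf V_N(t_N,z_N)$. This proves the first two assertions.

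It also shows that each of the Fatou inequalities is an equality. Take $(t_N,z_N)=(t,z)$. Then $M_N(s)=U_N(s,Z(s))$ converges to $U(s,\beta(s))$ in $L^1$ of time and chance, and we may assume that it converges almost everywhere. The $M_N$ are continuous martingales, bounded in $L^2$, with $M_N(t)\ge a+c$ for large $N$. Let $E_N$ be the event that $M_N$ never reaches $a$. Optional stopping gives $c\le E[(M_N(T)-a)\mathbf 1_{E_N}]$, so the probability of $E_N$ is bounded below. Thus $\limsup E_N$ has positive probability, and on this event $U(s,\beta(s))\ge a$ for a.e.\ $s$.
\end{proof}

\subsection{Absence of lotteries}

The next proposition is the main step.

\begin{proposition}\label{prop:mono}
Along every minimizer $\gamma$, the function $m(s)=U(s,\gamma(s))$ is nondecreasing.
\end{proposition}

\begin{proof}
\emph{Step 1: convexity.} With $\tilde b(s,z)=\int_0^zb(s,y)dy$ we have
\[
L(s,\xi,\dot\xi)=\tfrac12\dot\xi^2+\big(\tilde b_s+\tfrac12b^2+f\big)(s,\xi)-\tfrac d{ds}\tilde b(s,\xi).
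\]
The middle term is Lipschitz in $\xi$, with a constant $L_0$. Until the end of this proof we use the coordinate $z+L_0s^2/2$. Up to terms that depend only on the endpoints, the cost in \eqref{action} becomes $\int(\frac12\dot\xi^2+\tilde K(s,\xi))ds$, where $\tilde K-c_0U$ is nondecreasing in space. Replacing a nonconvex path by its convex envelope strictly lowers the first term and does not raise the second. So minimizers are convex. Also, if two minimizers meet, the path that follows one up to the meeting time and the other afterwards is a minimizer.

\emph{Step 2: a variation.} Let $\beta$ be a minimizer, and let $l$ be affine with $l\le\beta$ on $[s-h,s]$ and $l(s)=\beta(s)$. Put $d=\beta(s-h)-l(s-h)$. We claim that
\begin{equation}\label{tent}
c_0\int_{s-h/2}^s\big(U(r,\beta(r))-U(r,l(r))\big)dr\le\frac{3d^2}{2h}.
\end{equation}
Subtract the function $(d/h)\min(r-s+h,s-r)$ from $\beta$ on $[s-h,s]$. By convexity, the new path lies below $l$ on $[s-h/2,s]$. The integral of $\tilde K$ thus drops by at least the left side of \eqref{tent}. The kinetic term changes by
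\[
\frac dh\big(\beta(s-h)-2\beta(s-h/2)+\beta(s)\big)+\frac{d^2}{2h}\le\frac{3d^2}{2h},
\]
and \eqref{tent} follows from minimality.

\emph{Step 3: the backward tangent.} Let $\gamma$ start at time $t$ and fix $s\in(t,T)$. Put $v=\dot\gamma(s-)$ and $l_\theta(r)=\gamma(s)-\theta(s-r)$. We claim that
\begin{equation}\label{tangent}
U(r,l_v(r))\le m(s),\qquad t\le r<s .
\end{equation}
For $\theta>v$ define the nonincreasing function
\[
\kappa(\theta)=\max\Big\{m(s),\ \sup_{t\le r<s}U(r,l_\theta(r))\Big\}.
\]
Suppose that $m(s)<a<\kappa(\theta)$. By Lemma \ref{lem:gamma} there is a minimizer $\beta$, starting at some point $(s-h,l_\theta(s-h))$, with $U(r,\beta(r))\ge a$ for a.e.\ $r$. Upper semicontinuity gives $U(s,\beta(s)+)\ge a>m(s)$, so $\beta(s)\ge\gamma(s)$.

On the other hand, $\beta$ cannot meet $\gamma$ before time $s$. If it did, convexity of the concatenation would bound its slope by $v$ up to the meeting time. It would then stay strictly below $l_v$, and $l_v\le\gamma$. Hence $\beta(s)=\gamma(s)$. Concatenating at time $s$ gives $\theta\le\dot\beta(s-)\le\dot\gamma(s+)$. Therefore $\kappa(\theta)=m(s)$ for $\theta>\dot\gamma(s+)$.

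Now let $v<\theta<\theta'$ and $\kappa(\theta')<a<\kappa(\theta)$. The path $\beta$ just constructed lies above $l_{\theta'}$, since $U$ is larger along $\beta$. By \eqref{tent},
\[
c_0\big(a-\kappa(\theta')\big)\le3(\theta'-\theta)^2 .
\]
So $0\le\kappa(\theta)-\kappa(\theta')\le C(\theta'-\theta)^2$, and $\kappa$ is constant. Thus $\kappa=m(s)$, and \eqref{tangent} follows from the left-continuity of $U$.

\emph{Step 4: conclusion.} Restrictions of minimizers are minimizers, and $\limsup_{s\uparrow T}m(s)\le\gamma(T)=m(T)$. It is therefore enough to rule out $m(t')<m(t)$ with $t'<T$. In that case define, for $m(t')<a<m(t)$,
\[
s(a)=\min\{r\ge t:m(r)\le a\}\in(t,t'],\qquad v(a)=\dot\gamma(s(a)-).
\]
The minimum exists because $m$ is lower semicontinuous. Both functions are monotone, so we can fix $a$ at which both are differentiable. Write $s=s(a)$ and $\Delta(\delta)=s-s(a+\delta)=O(\delta)$.

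We have $m>a\ge m(s)$ on $[t,s)$ and $m>a+\delta$ on $[t,s-\Delta(\delta))$. For $h>0$ with $4\Delta(\delta)\le h\le s-t$, the inequalities \eqref{tent} and \eqref{tangent} give
\begin{equation}\label{sqrt}
c_0\delta\le6\big(v(a)-\dot\gamma((s-h)+)\big)^2 .
\end{equation}
If $\Delta(\delta)=0$ for some $\delta>0$, letting $h\downarrow0$ gives a contradiction. Otherwise there are arbitrarily small $\delta$ with $\Delta(5\delta)\ge4\Delta(\delta)$. Indeed, the contrary would imply $\Delta(5^{-n})\ge c4^{-n}$ for large $n$. For such $\delta$ take $h=\Delta(5\delta)$ in \eqref{sqrt}. Then $c_0\delta\le6(v(a)-v(a+5\delta))^2=O(\delta^2)$, which is again a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

The set of minimizers from $(t,z)$ is compact in the uniform topology. It is stable under pointwise minima, because the costs of $\xi\wedge\xi'$ and $\xi\vee\xi'$ add up to those of $\xi$ and $\xi'$. Let $\gamma^{t,z}$ be its least element. These paths form a plan.

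By Proposition \ref{prop:mono}, every minimizer from $(t,z)$ ends at or above $U(t,z)$. By left-continuity we can choose $z_N\to z$ with $U_N(t,z_N)\to U(t,z)$. Any limit of $Q_{t,z_N}$ has terminal expectation $U(t,z)$, so it is carried by minimizers that end exactly there. Consequently
\begin{equation}\label{const}
U(s,\gamma^{t,z}(s))=\gamma^{t,z}(T)=U(t,z),\qquad t\le s\le T .
\end{equation}
At a continuity point this argument applies to every sequence $z_N\to z$, which proves (c).

By (c), $K(t,z)=-g_t(t,U(t,z))$ for all but countably many $z$, and by left-continuity for all $z$. Inserting this and \eqref{const} in \eqref{action}, we see that $V(t,z)=J(t,z;\hat u)$. This proves (b).

For (d), take two minimizers from $(t,z)$ that end at $U(t,z)$. The function $U$ has this constant value along both, and hence along their average. Strict convexity of the remaining cost shows that the two paths coincide. The assertion on $X_i$ follows because all agents have the same drift.

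It remains to verify Definition \ref{def:MF}. For rational $q$ let $\Gamma_q(s)=\sup\{z:U(s,z)\le q\}$. If $z>\Gamma_q(t)$, then $\gamma^{t,z}>\Gamma_q$ by \eqref{const}. Since $\gamma^{t,z}+L_0s^2/2$ is convex and $|\gamma^{t,z}(T)-z|\le C$, we obtain
\[
\Gamma_q(s)\le\Gamma_q(t)+C\,\frac{s-t}{T-t},\qquad t<s .
\]
So $\Gamma_q$ has locally bounded variation on $[0,T)$. For a.e.\ $t$, all the $\Gamma_q$ are differentiable at $t$. Fix such a $t$, a point $z$ and a bounded control $u$.

Let $z_\e$ be the mean at time $t+\e$ under $u$. Put $a_\e=U(t+\e,z_\e)$ and $L_\e=L(t,z,(z_\e-z)/\e)$. By Jensen's inequality,
\begin{equation}\label{dev}
J(t,z;u^\e)\ge\e L_\e+V(t+\e,z_\e)-\e g_t(t,a_\e)-O(\e^2).
\end{equation}
Take any sequence $\e\downarrow0$ along which $a_\e$ has a limit $a$, and a rational $q>a$. Then $\Gamma_q(t+\e)\ge z_\e$ for small $\e$, and so $\Gamma_q(t)\ge z$. By differentiability, the segment from $(t,z)$ to $(t+\e,z_\e)$ exceeds $\Gamma_q$ by at most $o(\e)$. Lower it by that amount, using ramps of slope $\pm1$ at its two ends. Off the ramps we have $U\le q$ along the resulting path. Hence \eqref{action} gives
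\[
V(t,z)\le\e L_\e+V(t+\e,z_\e)-\e g_t(t,q)+o(\e).
\]
Subtract \eqref{dev}, divide by $\e$, and let first $\e\downarrow0$ and then $q\downarrow a$. This proves (a). \qed

\section{A linear-quadratic problem with a prize}\label{sec:prize}

Let $b=f=0$ and $g(t,z)=-\lambda(T-t)z$. The agents work to build up a stock which they enjoy at time $T$. The stock is discounted and the effort is not, which is a case of heterogeneous discounting (Mar\'in-Solano and Patxot (2012)). Write
\[
\tau=T-t,\qquad k=-\lambda',\qquad R(\tau)=\int_0^\tau\sqrt{k(s)}\,ds,\qquad y=z+\int_0^\tau\lambda(s)\,ds .
\]

\begin{condition}\label{A2}
The function $\lambda$ is smooth, and on $[0,T]$ we have $\lambda'<0<\lambda''$ and $\lambda''R<4k^{3/2}$.
\end{condition}

The last inequality always holds for small $T$. Without a prize, the equilibrium is $\hat u_i=\lambda(T-t)$ for every $N$. The expected terminal mean is then $y$, and the cost is $V^0=-\lambda(\tau)y+\frac12\int_0^\tau\lambda^2ds$.

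For a continuous nondecreasing function $B\ge0$ and $y\le B(\tau)$, define
\begin{equation}\label{Pi}
\Pi_B(\tau,y)=\inf\Big\{\int_0^\tau\big(\tfrac12\dot\xi^2-k\xi\big)ds:\ \xi(0)=0,\ \xi(\tau)=y,\ \xi\le B\Big\}.
\end{equation}
This function is strictly convex in $y$ where it is finite, it is finite for $y\le0$, and it tends to infinity as $y\to-\infty$. Put $B_0=R^2/2$. Testing with a small positive bump shows that $\Pi_{B_0}(\tau,0)<0$ for $\tau>0$. So $\Pi_{B_0}(\tau,\cdot)$ has a unique negative zero, which we call $-A_0(\tau)$. Our second main result is as follows.

\begin{theorem}\label{thm:prize}
Let Assumptions \ref{A1}(iii) and \ref{A2} hold, with $p_N=p>0$ sufficiently small. There are continuous functions $A_p,B_p$, positive on $(0,T]$, with the following property. If $t<T$ and the initial means converge to $z$, then along the whole sequence
\[
Z(T)\longrightarrow
\begin{cases}
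0,& -A_p(\tau)<y<B_p(\tau),\\
y,& y\notin[-A_p(\tau),B_p(\tau)],
\end{cases}
\qquad\text{in probability.}
\]
The limiting cost is $V^0+\Pi_{B_p}-p<V^0$ in the first case and $V^0$ in the second. As $p\downarrow0$, for every $\tau\in(0,T]$,
\[
B_p(\tau)\to B_0(\tau)=\frac12\Big(\int_0^\tau\sqrt{-\lambda'(s)}\,ds\Big)^2,\qquad A_p(\tau)\to A_0(\tau)>0 .
\]
\end{theorem}

For comparison, when $\lambda$ is constant the problem is time consistent. The prize then attracts only the interval $|y|<\sqrt{2p\tau}$, which shrinks to a point.

Since $g$ is linear, the target can be moved from $0$ to any point $z_*$. This gives a continuum of equilibria.

\begin{corollary}\label{cor}
Let Assumption \ref{A2} hold and let $z_*\in\R$. The mean field problem \emph{without} a prize has a sub-game perfect equilibrium whose terminal mean is $z_*$ when $-A_0(\tau)<y-z_*\le B_0(\tau)$, and is $y$ otherwise. Its cost is at most $V^0$ everywhere, and is less than $V^0$ in the interior of this interval. It is a limit, in the sense of Theorem \ref{thm:limit}, of the exact $N$-agent equilibria with suitable prizes $p_N\to0$ placed at $z_*$.
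\end{corollary}

\subsection*{Two examples}

For $\lambda(\tau)=e^{-\rho\tau}$ with $\rho>0$, Assumption \ref{A2} holds if and only if $\lambda(T)>1/9$, and
\[
B_0(\tau)=\frac2\rho\big(1-e^{-\rho\tau/2}\big)^2 .
\]
For $\lambda(\tau)=(1+\rho\tau)^{-1}$, it holds if and only if $\lambda(T)>e^{-2}$, and
\[
B_0(\tau)=\frac1{2\rho}\log^2(1+\rho\tau).
\]

\section{Proof of Theorem \ref{thm:prize}}\label{sec:proof}

We fix a subsequence as in Theorem \ref{thm:limit} and identify its limit. The limiting equilibrium condition alone cannot do this, because it allows targets that carry no prize. We first need an estimate for finite $N$. In Sections \ref{sec:prop} and \ref{sec:gap}, constants may depend on $p$.

We use the variables $(\tau,y)$ and parametrize paths by the time to go. Put $S_N=V_N-V^0$, $S=V-V^0$ and $\eta_N=U_N-y$. By Proposition \ref{prop:N},
\begin{equation}\label{sys}
\partial_\tau S_N+\tfrac12(\partial_yS_N)^2=k\eta_N+\tfrac1{2N}\partial_{yy}S_N,\qquad
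\partial_\tau U_N+\partial_yS_N\,\partial_yU_N=\tfrac1{2N}\partial_{yy}U_N,
\end{equation}
with $S_N=\phi_N$ and $\eta_N=0$ at $\tau=0$. We know that $|\eta_N|\le C$, and hence $|S_N|\le C$. After an integration by parts, \eqref{action} becomes
\begin{equation}\label{S}
S(\tau,y)=\min_{\xi(\tau)=y}\Big\{\int_0^\tau\Big(\tfrac12\dot\xi^2+k\,\big(U(s,\xi)-\xi\big)\Big)ds+\phi(\xi(0))\Big\}.
\end{equation}
In particular,
\begin{equation}\label{move}
S(s+\rho,y')\le S(s,y)+C\rho\qquad\text{if }|y'-y|\le\rho .
\end{equation}
We call $a=U(\tau,y)$ the \emph{label} of the point $(\tau,y)$, and we call the least minimizer $\xi$ in \eqref{S} its \emph{path}. By \eqref{const}, $\xi(0)=a$ and $U(s,\xi(s))=a$ for all $s\le\tau$. Step 1 of Proposition \ref{prop:mono}, with $L_0=0$, gives $\ddot\xi\ge-k$.

\subsection{The propagation estimate}\label{sec:prop}

Let $\psi=e^{-NS_N}$ and $\chi=\eta_N\psi$. By \eqref{sys},
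\begin{equation}\label{psichi}
\psi_\tau-\tfrac1{2N}\psi_{yy}=-Nk\chi,\qquad \chi_\tau-\tfrac1{2N}\chi_{yy}=-Nk\eta_N\chi+\tfrac1N\psi_y .
\end{equation}
For fixed $N$, this is a linear system for $(\psi-1,\chi)$ with bounded coefficients and compactly supported data. Its solution therefore decays at infinity together with its derivatives. Define the right front by
\[
B(\tau)=\inf\Big\{y_0\ge0:\ \limsup_N\frac1N\log\sup_{s\le\tau}\int_{y_0}^\infty\big((\psi-1)^2+\chi^2\big)(s,y)\,dy<0\Big\},
\]
and define $A(\tau)$ in the same way with the half-line $(-\infty,-y_0]$. Both functions are nondecreasing and vanish at $0$. Outside $[-A(\tau),B(\tau)]$ we have $S=0$ and $U=y$. The next lemma uses exponential weights in the manner of Davies (1989).

\begin{lemma}\label{lem:speed}
Let $y_0>B(\tau)$ and $\delta,\omega,h>0$. Suppose that $|\eta_N|\le\delta+o(1)$ and $S_N\ge-\omega-o(1)$, uniformly on compact subsets of $[\tau,\tau+h]\times[y_0,\infty)$. Then
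\[
B(\tau+h)\le y_0+\omega/\sqrt\delta+C\sqrt\delta\,h .
\]
The reflected statement holds for $A$.
\end{lemma}

\begin{proof}
Put $\bar k=\max k$, $\beta=\sqrt\delta$ and
\[
\Lambda(s)=y_0+2\beta h+\omega/\beta+(2+2\bar k)\beta(s-\tau),\qquad \varrho(s,y)=\zeta(y)\,e^{-N\beta(\Lambda(s)-y)^+},
\]
where $\zeta$ rises smoothly from $0$ to $1$ on $[y_0,y_0+\beta h]$. For a constant $\sigma\in(0,1]$ chosen below, let $G=\sigma^2(\psi-1)^2+\chi^2$ and $\mathcal E(s)=\int\varrho^2G\,dy$.

Multiply the equations \eqref{psichi} by $\varrho^2\sigma^2(\psi-1)$ and $\varrho^2\chi$, integrate by parts, and absorb the term $\chi\psi_y/N$ in the dissipation. For large $N$ this gives
\begin{equation}\label{energy}
\tfrac12\mathcal E'\le\int\Big(\varrho\varrho_s+\tfrac1N\varrho_y^2+N\bar k(|\eta_N|+\sigma)\varrho^2\Big)G\,dy .
\end{equation}
Since $y_0>B(\tau)$, there is $\mu\in(0,\delta h]$, independent of $\sigma$, such that $\mathcal E(\tau)\le e^{-\mu N}$ for large $N$.

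Suppose that $\mathcal E(s)\le e^{-\mu N/2}$. Then the integral of $G$ over $y\ge\Lambda(s)-\mu/(8\beta)$ is at most $e^{-\mu N/4}$. On this half-line, $|\eta_N|\le\sigma/2$ outside a set of exponentially small measure. As $y+\eta_N$ is nondecreasing, it follows that $|\eta_N|\le\sigma$ for all $y\ge\Lambda(s)$, if $N$ is large.

For $y_0\le y<\Lambda(s)$ we use $|\eta_N|\le2\delta$ and
\[
\varrho_s=-N(2+2\bar k)\delta\varrho,\qquad \varrho_y^2\le2N^2\delta\varrho^2+2\zeta'^2e^{-2N(\omega+\delta h)} .
\]
On the support of $\zeta'$ we have $G\le e^{2N(\omega+o(1))}$. Hence \eqref{energy} yields
\[
\mathcal E'\le4N\bar k\sigma\mathcal E+e^{-\mu N}\qquad\text{as long as }\mathcal E\le e^{-\mu N/2}.
\]
Choose $\sigma$ with $4\bar k\sigma h\le\mu/4$. By Gronwall's lemma and continuity, $\mathcal E\le(1+h)e^{-3\mu N/4}$ on $[\tau,\tau+h]$. Thus $B(\tau+h)\le\Lambda(\tau+h)$. The sign of the term $\psi_y/N$ played no role, so the same proof applies to $A$.
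\end{proof}

Taking $\omega=C$ and $\delta=C/h$ shows that $A$ and $B$ are finite and continuous. By \eqref{S}, $S(\tau,y)\le y^2/(2\tau)+C\tau-p$, which is negative for $y^2\le p\tau$ and small $\tau$. Therefore
\begin{equation}\label{root}
A(\tau),\ B(\tau)\ge c\sqrt\tau,\qquad 0\le\tau\le T .
\end{equation}

\subsection{The outcome between the fronts}\label{sec:gap}

For $a>0$ let $\tau_a=\inf\{s:B(s)\ge a\}$, and for $a<0$ let $\tau_a=\inf\{s:A(s)\ge|a|\}$. Thus $\tau_a\in(0,\infty]$ is the time at which a front reaches $a$. If $(\tau,y)$ has label $a\ne0$, we call $h=(\tau-\tau_a)^+$ its \emph{delay}.

\begin{lemma}\label{lem:shield}
If $(\tau,y)$ has label $a\ne0$ and delay $h$, then
\begin{equation}\label{delay1}
y\ge a-Ch^2,\qquad S(\tau,y)\ge-Ch^3,\qquad (y-a)^2\le4h\big(S(\tau,y)+Ch^3\big).
\end{equation}
Moreover,
\begin{equation}\label{delay2}
\max\{y,B(\tau)\}\le a+Ch^2\quad\text{if }a>0,\qquad A(\tau)\le|a|+Ch^2\quad\text{if }a<0 .
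\end{equation}
\end{lemma}

\begin{proof}
For $s<\tau_a$, the function $U(s,\cdot)$ is the identity near $a$. So the path $\xi$ of $(\tau,y)$ equals $a$ on $[0,\tau-h]$. This settles the case $h=0$. If $h>0$, then $\ddot\xi\ge-k$ gives $\xi\ge a-Ch^2$, and
\[
S(\tau,y)=\int_{\tau_a}^\tau\big(\tfrac12\dot\xi^2-k(\xi-a)\big)ds\ge\frac14\int_{\tau_a}^\tau\dot\xi^2ds-Ch^3 .
\]
This proves \eqref{delay1}.

Let $a>0$ and $\delta=B(\tau)-a+h^2$. Let $y^*\ge a$ be the maximum of $\xi$, attained at $s^*\in[\tau_a,\tau]$. Along the constant path $y^*$ we have $U-y^*\le0$ up to time $\tau_a$, and $U-y^*\le\delta$ afterwards. So $S(s^*,y^*)\le C\delta h$, and \eqref{delay1} gives $y^*\le a+C\sqrt\delta\,h$.

Points of $[\tau_a,\tau]\times(y^*,\infty)$ have labels at least $a$, and hence delays at most $h$. There $|U-y|\le\delta$ and $S\ge-Ch^3$. By Lemmas \ref{lem:helly} and \ref{lem:gamma}, Lemma \ref{lem:speed} applies from time $\tau_a$ for every $y_0>y^*$. Since $\delta\ge h^2$, it gives $\delta\le C\sqrt\delta\,h$, that is, $\delta\le Ch^2$. This is \eqref{delay2}.

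For $a<0$, put $\delta=A(\tau)-|a|+h^2$ and argue in the same way on $[\tau_a,\tau]\times(-\infty,a-Ch^2)$, which lies to the left of $\xi$.
\end{proof}

\begin{lemma}\label{lem:gap}
$U(\tau,y)=0$ for $-A(\tau)<y\le B(\tau)$, and $S=\Pi_B-p$ there.
\end{lemma}

\begin{proof}
Let $h_+(\tau_1)$ and $h_-(\tau_1)$ be the suprema of the delays of points with $\tau\le\tau_1$ whose labels are positive and negative, respectively. Labels are constant along paths. So $h_\pm$ are nondecreasing and $1$-Lipschitz, with $h_\pm(0)=0$. We show that neither takes a small positive value $h_0$, where small does not depend on $\tau_1$. Both then vanish identically. All times below are at most $\tau_1$.

\emph{Step 1: positive labels.} Let $h_+(\tau_1)=h_0$. By Lemma \ref{lem:shield}, there is $\rho=Ch_0^2$ such that $U(s,y')\le0$ whenever $y'\le B(s)-\rho$. Take a point $(\tau,y)$ with label $a>0$ and delay $h\ge h_0/2$. Enlarging $C$, we have $|y-a|\le\rho$. By \eqref{root} and \eqref{delay2}, $a\ge c\sqrt h$ if $h_0$ is small.

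Start from $(\tau_a,a)$, where $S=0$. Move to $a-\rho$ in time $\rho$, stay there until time $\tau-2\rho$, and then move to $(\tau,y)$. During the stay $U\le0$. By \eqref{S} and \eqref{move},
\[
S(\tau,y)\le C\rho-c(a-\rho)(h-3\rho)\le Ch^2-ch^{3/2}.
\]
For small $h_0$ this contradicts \eqref{delay1}. So $h_+=0$, and $U\le0$ on $\{y\le B\}$.

Write $\Pi=\Pi_B-p$. It follows that $S\le\Pi$ on $\{y\le B\}$. Equality holds at points of label $0$, because their paths are admissible in \eqref{Pi}. Constant paths also give
\begin{equation}\label{Sneg}
S(s,y)\le0\qquad\text{for }y\ge0 .
\end{equation}

\emph{Step 2: a time shift.} We claim that
\begin{equation}\label{shift}
\Pi(\tau',y)\le\Pi(\tau,y)-c(\tau'-\tau)y^2/\tau,\qquad y<0,\quad 0<\tau<\tau' .
\end{equation}
For $s\in[0,\tau]$ define $\vartheta(s)$ by $\int_s^{\vartheta(s)}k=\int_\tau^{\tau'}k$. Since $k'<0$, we have $\vartheta'=k/k(\vartheta)\ge1+c(\tau'-\tau)$. Given an admissible $\xi$ in \eqref{Pi}, set $\tilde\xi(\vartheta(s))=\xi(s)$, and $\tilde\xi=0$ on $[0,\vartheta(0)]$. This path is admissible at time $\tau'$, because $B$ is nonnegative and nondecreasing. It satisfies $\int k\tilde\xi=\int k\xi$, and its kinetic term is $\frac12\int\dot\xi^2/\vartheta'$. As $\int\dot\xi^2\ge y^2/\tau$, we obtain \eqref{shift}.

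\emph{Step 3: negative labels.} Let $h_-(\tau_1)=h_0$. For $y<0$, let $s_y>0$ be the first time at which $U(s,y+)\ge0$, or infinity if there is none. Before this time $U(s,y)-y\le Ch_0^2$, by \eqref{delay1}. The constant path therefore gives $S(s,y)\le Ch_0^2$ for $s\le s_y$. At time $s_y$ all points of $(y,B(s_y)]$ have label $0$, so $S(s_y,y)=\Pi(s_y,y)$ by continuity. With \eqref{shift} we get
\begin{equation}\label{Sleft}
S(s,y)\le Ch_0^2-c(s-s_y)^+y^2/s,\qquad y<0 .
\end{equation}

By \eqref{Sneg} and \eqref{Sleft}, $S\le Ch_0^2$ everywhere. Lemma \ref{lem:shield} now provides $\rho=Ch_0^{3/2}$ such that every point $(s,y)$ with a negative label $a$ satisfies $|y-a|\le\rho$ and $y\le-A(s)+\rho$.

Take such a point $(\tau,y)$ with delay $h\ge h_0/2$, and put $y'=a+2\rho$. Since $A(\tau_a)=|a|$, we have $s_{y'}\le\tau_a=\tau-h$. By \eqref{root} and \eqref{delay2}, $y'\le-c\sqrt\tau$ if $h_0$ is small. Hence \eqref{move} and \eqref{Sleft} give
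\[
S(\tau,y)\le S(\tau-3\rho,y')+C\rho\le Ch^{3/2}-ch .
\]
For small $h_0$ this contradicts \eqref{delay1}. So $h_-=0$, and negative labels occur only for $y\le-A$.
\end{proof}

\subsection{The position of the fronts}

From now on constants do not depend on $p\le1$. Fix $\tau>0$ and let $\xi$ be the path of $(\tau,B(\tau))$. It has label $0$ and attains the infimum in \eqref{Pi}. Call $s>0$ a contact time if $\xi(s)=B(s)$. Away from contact times $\ddot\xi=-k$. The function $w(s)=S(s,\xi(s))$ vanishes at contact times and satisfies $\dot w=\frac12\dot\xi^2-k\xi$.

Put $D(s)=\int_0^s(s-r)k(r)dr$ and $H(s)=\int_0^sk(r)(rD'(r)-D(r))dr$. The arc $r\mapsto qr-D(r)$ minimizes the integral in \eqref{Pi} among all paths with the same endpoints, if the constraint $\xi\le B$ is dropped. Its cost on $[0,s]$, including the prize, is
\[
\tfrac s2\big(q-D'(s)\big)^2-H(s)-p .
\]
The larger zero of this expression is
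\[
\bar q(s)=D'(s)+\sqrt{2(p+H(s))/s}.
\]
Since $\Pi(s,B(s))=0$, we have $B(s)+D(s)\le s\bar q(s)$.

The function $\xi+D$ is convex and vanishes at $0$. By \eqref{root} there is a first contact time $s_0>0$. On $[0,s_0]$ we have $\xi(s)=qs-D(s)$ for some $q$. Since $\xi\le B$ and $B$ is nondecreasing, $\dot\xi(s_0-)\ge0$. Together with $w(s_0)=0$, this gives $q=\bar q(s_0)$. By convexity,
\begin{equation}\label{chain}
s\bar q(s_0)\le\xi(s)+D(s)\le B(s)+D(s)\le s\bar q(s),\qquad 0<s\le\tau .
\end{equation}
So $s_0$ minimizes $\bar q$ on $(0,\tau]$. Since $cs\le\bar q(s)\le Cs+\sqrt{2p/s}$, it follows that
\begin{equation}\label{s0}
s_0\le Cp^{1/3},\qquad B(s_0)=s_0\bar q(s_0)-D(s_0)\le Cp^{2/3}.
\end{equation}

Suppose for the moment that
\begin{equation}\label{star}
|k'|\sqrt{2B}<4k^{3/2}\qquad\text{on }[0,\tau].
\end{equation}
We claim that $\ddot\xi=-k$ cannot hold throughout an interval between two contact times $s_1<s_2$. If it did, then $\dot\xi(s_2-)\ge0$ would give $\dot\xi>0$ and $\xi>0$ on $(s_1,s_2)$. By \eqref{Sneg}, $w\le0$ there. So $j=\dot w/k=\dot\xi^2/(2k)-\xi$ satisfies $j(s_1+)\le0$. Moreover
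\[
j'=\dot\xi\Big(\frac{|k'|\dot\xi}{2k^2}-2\Big).
\]
Wherever $j\le0$ we have $\dot\xi\le\sqrt{2kB}$, and hence $j'<0$ by \eqref{star}. Therefore $j<0$ on $(s_1,s_2)$. This contradicts $w(s_1)=w(s_2)=0$ and proves the claim.

The claim has two consequences. First, $s_0$ is the only minimizer of $\bar q$ on $(0,\tau]$. By \eqref{chain}, any other would be a later contact time up to which $\xi+D$ is linear. Second, $\xi=B$ on $[s_0,\tau]$. There $\dot w=0$, that is, $\dot B=\sqrt{2kB}$. Hence
\begin{equation}\label{Bformula}
\sqrt{2B(\tau)}=\sqrt{2B(s_0)}+R(\tau)-R(s_0)=R(\tau)+O(p^{1/3}).
\end{equation}
Condition \eqref{star} holds for small $\tau$. By \eqref{Bformula}, Assumption \ref{A2} and continuity, it holds up to $T$ if $p$ is small.

Thus \eqref{s0} and \eqref{Bformula} determine $B=B_p$ independently of the subsequence. By Lemma \ref{lem:gap} and the continuity of $S$, the points $-A(\tau)$ and $B(\tau)$ are the two zeros of the strictly convex function $\Pi_{B_p}(\tau,\cdot)-p$. This determines $A=A_p$ and shows that $S<0$ between them. The limit being unique, the whole sequence converges. The assertions on $Z(T)$ and on the costs follow from Theorem \ref{thm:limit}.

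Finally, $\delta=\sup|B_p-B_0|\to0$ as $p\downarrow0$, by \eqref{Bformula}. Let $y\le0$. If $\xi$ is admissible in \eqref{Pi} for one of the obstacles $B_p$, $B_0$, then $\min\{\xi,(\xi-\delta)^+\}$ is admissible for the other, and its cost is larger by at most $C\delta$. Hence $|\Pi_{B_p}-\Pi_{B_0}|\le C\delta$ for $y\le0$. The negative zeros therefore converge, that is, $A_p(\tau)\to A_0(\tau)$. \qed

\subsection{Proof of Corollary \ref{cor}}

We may take $z_*=0$. Let $U^p$ and $S^p$ be the limits in Theorem \ref{thm:prize}, and let $U^*$ be the terminal mean described in the corollary. Then $U^p\to U^*$ locally in $L^1$, and $S^p\le0$. On $[-A_p(\tau),B_p(\tau)]$ the function $S^p(\tau,\cdot)$ is convex and vanishes at the endpoints, and $S^p(\tau,0)\to\Pi_{B_0}(\tau,0)<0$. Hence $\limsup_{p\downarrow0}S^p(\tau,y)<0$ for $-A_0(\tau)<y<B_0(\tau)$.

By a diagonal argument we can choose $p_N\to0$ so slowly that $U_N\to U^*$ locally in $L^1$ and $S_N-S^{p_N}\to0$ locally uniformly for $\tau>0$. Apply Theorem \ref{thm:limit} to this sequence, for which $\phi=0$. It yields an equilibrium of the problem without a prize, whose cost has the stated properties. Its terminal mean equals $U^*$ almost everywhere. By the monotonicity and semicontinuity in Lemma \ref{lem:helly}, it equals $U^*$ everywhere. \qed

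\end{document}
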